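# A Pipelined Nesterov Method with Optimal Operation Complexity under Total Asynchrony

Claude

*Autonomous unpublished manuscript*

*Abstract*— We give a block-based algorithm for minimizing a convex function with a diagonally dominant Hessian over a box when delays are unbounded, and we prove that its number of operation cycles is optimal up to a constant factor. Let $n$ be the number of agents, $\kappa$ the ratio of the largest diagonal Hessian entry to the dominance margin, and $e^{\Lambda}$ the required reduction of the $\infty$-norm error. Existing guarantees for totally asynchronous momentum methods require order $\kappa\Lambda$ cycles, and running Nesterov's method through a synchronizer gives order $\sqrt\kappa(\Lambda+\ln n)$. Our algorithm reaches the target once $28T$ cycles are complete, where $T=\min\{\kappa\Lambda,\sqrt{\kappa\Lambda(\Lambda+\ln n)}\}$. It solves a chain of proximal problems simultaneously and uses the result to clip a gradient iteration that never waits. Its messages hold a counter and $O(\log n\log\log n)$ real numbers. If $\kappa\ge2$ and $n\ge T^3$, then every algorithm needs $T/16$ cycles, even with unlimited computation and message length. For such unrestricted algorithms we also determine the leading constant.

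## I. INTRODUCTION

Convex programs with many variables are often divided among a network of agents, each of which updates one block of the decision variable and reports it to the others. When links are congested or jammed, the age of these reports cannot be bounded. An algorithm is called totally asynchronous if it converges anyway, as long as no agent or link falls silent forever [1]. Its speed is measured in *operation cycles*, which are periods in which every agent computes and is heard by all of its neighbors. Its accuracy is measured in the $\infty$-norm, i.e., at the worst agent.

Pond, Sebok, Bell, and Hale [2] developed a totally asynchronous version of Nesterov's accelerated gradient method (NAG) [3] for objectives with $\mu$-diagonally dominant Hessians, following the heavy ball method of [4]. Their main result, [2, Theorem 2], gives a contraction factor $\alpha<1$ per cycle. Pond, Zhao, and Hale [5] extended it to a larger family of momentum methods. Let $L$ be the largest diagonal entry of the Hessian and let $\kappa=L/\mu$. Every parameter choice admitted in [2] or [5] has $\alpha>1-1/\kappa$. These results therefore need order $\kappa\Lambda$ cycles to reduce the error by a factor $e^\Lambda$, as gradient descent does. A similar restriction on momentum appears in [6], while the accelerated rates in [7], [8], [9] require bounded or fixed delays.

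A stronger benchmark is available if messages carry counters. Awerbuch's synchronizer [10] executes one iteration of centralized NAG per cycle, and converting the Euclidean rate of NAG to the $\infty$-norm gives $O(\sqrt\kappa(\Lambda+\ln n))$ cycles. However, that scheme comes to a halt when one link is jammed, and its bound is not optimal.

In this paper we show that, for large networks, the optimal number of cycles has order

$$T=\min\Big\{\kappa\Lambda,\ \sqrt{\kappa\Lambda(\Lambda+\ln n)}\Big\}.\tag{1}$$

Our algorithm attains it under the assumptions of [2]. It also satisfies the bound of [2, Theorem 2] with $\alpha$ replaced by $1-1/\kappa$, and it keeps making progress under jamming. For fixed accuracy and $\kappa\ge\ln^2n$, it improves on the better of the two benchmarks by a factor of order $\sqrt{\ln n}$. Table I lists the guarantees and their costs.

TABLE I. OPERATION COMPLEXITY.

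| Method | Cycles | Partial derivatives per computation |
|---|---|---|
| Momentum methods [2], [5] | $O(\kappa\Lambda)$ | 2 |
| NAG with a synchronizer | $O(\sqrt\kappa(\Lambda+\ln n))$ | 1 |
| Algorithm 1 with $\mathcal P_0$ | the smaller of the two above | 2 |
| Algorithm 1 with $\mathcal P_\star$ | $28T$ suffice | $O(\log n\log\log n)$ |
| Any algorithm ($\kappa\ge2$, $n\ge T^3$) | $T/16$ are needed | unlimited |

Two earlier results are especially close. For unconstrained quadratics, order $T$ synchronous rounds can be obtained from the Chebyshev approximation of matrix powers [11], the device behind Carne's random walk bound [12]. That argument needs a linear iteration, and our main technical contribution is a method that reaches order $T$ for nonlinear, constrained problems. Virág [13] proved that biased walks are extremal for hitting times on weighted graphs. Our hard instance is modeled on those walks, and we use his inequality to obtain the leading constant. Related arguments about locality and the propagation of information appear in [14], [15].

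Section II states the problems, and Section III constructs the algorithm. Section IV proves its convergence rate, and Section V derives its operation complexity. Section VI proves optimality, and Section VII concludes.

## II. PRELIMINARIES AND PROBLEM STATEMENTS

### A. Notation

Let $\mathbb N=\{0,1,\dots\}$ and $\mathcal V=\{1,\dots,n\}$. We write $\Pi_{\mathcal C}$ for the Euclidean projection onto a closed convex set $\mathcal C$, and $\nabla_if=\partial f/\partial x_i$. Agents communicate over an undirected graph $\mathcal G$ on $\mathcal V$, and $\mathcal V^i$ is the set of neighbors of agent $i$. Distances between agents are graph distances. A superscript $i$ marks a quantity stored by agent $i$.

### B. Centralized Nesterov's Accelerated Gradient Method

We start from the form of NAG in [16], [17]:

$$\begin{aligned}w(l)&=(1-\theta_l)y(l)+\theta_lv(l),\\ v(l+1)&=\Pi_{\mathcal X}\big[v(l)-\gamma_l\nabla f(w(l))\big],\\ y(l+1)&=(1-\theta_l)y(l)+\theta_lv(l+1),\end{aligned}$$

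where $\gamma_l>0$ and $\theta_l\in(0,1]$. This form evaluates gradients only in the constraint set $\mathcal X$, which is where the Hessian bounds below hold.

### C. Problem Statements

The agents minimize $f:\mathbb R^n\to\mathbb R$ over $\mathcal X$. Agent $i$ updates the scalar $x_i$ and has access to $\nabla_if$, which depends only on $x_i$ and on $x_j$ for $j\in\mathcal V^i$. At time $k\in\mathbb N$ it stores values $x^i_j(k)$ for $j\in\mathcal V^i\cup\{i\}$. The initial values are feasible but otherwise arbitrary, and different agents need not agree on them.

Agent $i$ computes at the times in an unknown set $K^i\subseteq\mathbb N$ and sends each result to its neighbors. Messages may be lost or arbitrarily delayed. As in [5], the messages delivered over a link arrive in the order in which they were sent, and each overwrites the previous one. With $x^\star$ denoting the minimizer, the error of the network is

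$$E(k)=\max_{i\in\mathcal V}\ \max_{j\in\mathcal V^i\cup\{i\}}|x^i_j(k)-x^\star_j|.$$

**Problem 1.** *Design an accelerated algorithm for this model in which every computation updates the agent's decision variable, however old its information is.*

**Problem 2.** *Prove that this algorithm has a linear rate of $1-\Omega(\kappa^{-1/2})$ per operation cycle.*

**Problem 3.** *Find the order of the least number of cycles in which any algorithm can guarantee $E(k)\le\epsilon$, and attain it.*

## III. TOTALLY ASYNCHRONOUS PIPELINED NAG METHOD

This section solves Problem 1. We first study two synchronous methods and then use them to build the asynchronous one. Our assumptions on the problem are those of [2].

**Assumption 1.** *$\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$, where each $\mathcal X_i$ is a nonempty compact interval.*

**Assumption 2.** *The function $f$ is of class $C^2$.*

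**Assumption 3.** *There are constants $0<\mu\le L$ such that $H=\nabla^2f$ satisfies $\mu+\sum_{j\ne i}|H_{ij}(x)|\le H_{ii}(x)\le L$ for all $i\in\mathcal V$ and $x\in\mathcal X$.*

The upper bound $L$ exists by compactness. We set $\kappa=L/\mu$ and $\beta=1-1/\kappa$. Gershgorin's theorem gives $\mu I\preceq H\preceq2LI$ on $\mathcal X$, so $x^\star$ is unique. Because $\mathcal X$ is a box, a point $x$ minimizes a differentiable convex function $F$ over $\mathcal X$ if and only if

$$\nabla_iF(x)\,(\xi-x_i)\ge0\quad\text{for all }i\in\mathcal V,\ \xi\in\mathcal X_i.\tag{2}$$

In particular, $x^\star$ is a fixed point of the map $G$ given by $G_i(x)=\Pi_{\mathcal X_i}[x_i-\nabla_if(x)/L]$. The following estimate is standard [1].

**Lemma 1.** *Let Assumptions 1–3 hold and let $x,x'\in\mathcal X$. There is a symmetric nonnegative matrix $Q$, with row sums at most $\beta$ and with $Q_{ij}=0$ for $j\notin\mathcal V^i\cup\{i\}$, such that $|G_i(x)-G_i(x')|\le\sum_jQ_{ij}|x_j-x'_j|$ for all $i$.*

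*Proof.* We have $\nabla f(x)-\nabla f(x')=\bar H(x-x')$, where $\bar H$ is the average of $H$ over the segment from $x'$ to $x$. This matrix is symmetric and inherits the inequalities in Assumption 3. Take $Q_{ij}=|(I-\bar H/L)_{ij}|$. Row $i$ sums to $1-(\bar H_{ii}-\sum_{j\ne i}|\bar H_{ij}|)/L\le\beta$, and $\Pi_{\mathcal X_i}$ is nonexpansive. □

### A. The Proximal Chain

Fix $p_0\in\mathcal X$ and $\sigma\ge0$. The proximal point method [18] generates

$$p_s=\arg\min_{x\in\mathcal X}\Big\{f(x)+\frac\sigma2\|x-p_{s-1}\|_2^2\Big\},\qquad s\ge1.\tag{3}$$

It contracts in the $\infty$-norm at a rate independent of $n$. This is a case of the classical resolvent estimate for accretive operators.

**Lemma 2.** *Under Assumptions 1–3, $\|p_s-x^\star\|_\infty\le\frac{\sigma}{\sigma+\mu}\|p_{s-1}-x^\star\|_\infty$ for all $s\ge1$.*

*Proof.* Let $d=p_s-x^\star$ and choose $i$ with $|d_i|=\|d\|_\infty$. By (2),

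$$\big(\nabla_if(p_s)+\sigma(p_{s,i}-p_{s-1,i})\big)d_i\le0\le\nabla_if(x^\star)\,d_i.$$

With $\bar H$ the average Hessian between $x^\star$ and $p_s$, this gives $(\bar Hd)_id_i+\sigma d_i^2\le\sigma(p_{s-1,i}-x_i^\star)d_i$. Diagonal dominance and the choice of $i$ give $(\bar Hd)_id_i\ge\mu d_i^2$, and the claim follows. □

### B. The Pipelined Synchronous Method

The problems in (3) are better conditioned than the original one. However, NAG controls the Euclidean error, and turning this into an $\infty$-norm guarantee multiplies the iteration count by about $\ln n$. Solving $m$ of these problems in sequence incurs that cost $m$ times. We instead solve all of them at once, with each stage using the current iterate of the preceding stage as its proximal center. Iterating on many time steps together is familiar from waveform relaxation [19].

A *pipeline* is a pair $\pi=(m,\sigma)$ with an integer $m\ge1$ and $\sigma\ge0$. Define

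$$\nu=\mu+\frac\sigma2,\qquad\theta=\min\Big\{1,\sqrt{\nu/L}\Big\},\qquad\theta_l=\max\Big\{\theta,\frac2{l+2}\Big\}.$$

Set $y_s(0)=v_s(0)=p_0$ for $1\le s\le m$, and set $v_0(l)=p_0$ for all $l$. Iteration $l\in\mathbb N$ computes, for $s=1,\dots,m$ in order,

$$\begin{aligned}w_s(l)&=(1-\theta_l)y_s(l)+\theta_lv_s(l),\\ v_s(l+1)&=\Pi_{\mathcal X}\left[\frac{2L\theta_lv_s(l)+\mu w_s(l)+\sigma v_{s-1}(l+1)-\nabla f(w_s(l))}{2L\theta_l+\mu+\sigma}\right],\\ y_s(l+1)&=(1-\theta_l)y_s(l)+\theta_lv_s(l+1).\end{aligned}\tag{4}$$

All of these points lie in $\mathcal X$. The coupling between stages acts entrywise, so agent $i$ can compute its entries in all $m$ stages after a single exchange of the values $w_{s,j}(l)$, $j\in\mathcal V^i$.

**Theorem 1.** *Let Assumptions 1–3 hold. For every pipeline $\pi=(m,\sigma)$ and every $l\in\mathbb N$, we have $\|v_m(l)-x^\star\|_\infty\le\delta_\pi(l)\|p_0-x^\star\|_\infty$, where*

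$$\delta_\pi(l)=\Big(\frac\sigma{\sigma+\mu}\Big)^m+2^{m+2}\sqrt n\,(1+\theta)^{-l/2}.\tag{5}$$

*Proof.* See Appendix A. □

The second term in (5) becomes small after $O((m+\ln n)/\theta)$ iterations. Thus about $\ln n$ proximal steps can be taken in the time needed for one, up to a constant factor.

Now let $\mathcal P$ be a finite set of pipelines, all started from $p_0$, and put $\delta(l)=\min\{1,\min_{\pi\in\mathcal P}\delta_\pi(l)\}$. This function is nonincreasing and known to every agent. Let $\hat x(l)=p_0$ if $\delta(l)=1$. Otherwise let $\hat x(l)$ be the output $v_m(l)$ of a pipeline attaining the minimum, with ties broken by a fixed rule. By Theorem 1,

$$\|\hat x(l)-x^\star\|_\infty\le\delta(l)\,\|p_0-x^\star\|_\infty.\tag{6}$$

With $M=\lceil\frac12\log_2n\rceil+2$, the two sets that we use are

$$\mathcal P_0=\{(1,0)\},\qquad\mathcal P_\star=\mathcal P_0\cup\{(M,2^j\mu):j\in\mathbb N,\ 2^j\le M\}.$$

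### C. The Totally Asynchronous Algorithm

Take $p_0=(x^1_1(0),\dots,x^n_n(0))$. Agent $i$ stores the $i$th entries of the pipeline variables and a counter $c^i_i$ of the iterations of (4) that it has completed. It advances the pipelines by the local rule of the $\alpha$ synchronizer [10].

The decision variable is updated whether or not the pipelines advance. The agent takes a projected gradient step from its stored values and clips the result to an interval around its entry of $\hat x$. The width of the interval is set by a parameter $R\ge0$. The intended choice is a known upper bound on $E(0)$, such as the $\infty$-norm diameter of $\mathcal X$ used in [2, Theorem 3].

**Algorithm 1** Totally Asynchronous Pipelined NAG

**Input:** $\mathcal P$, $R$, and the initial values $x^i_j(0)\in\mathcal X_j$. Set $c^i_i=0$, and set $c^i_j=-1$ for $j\in\mathcal V^i$.

At each time $k\in K^i$, agent $i$ does the following.

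1. If $c^i_j\ge c^i_i$ for all $j\in\mathcal V^i$, compute the $i$th entries of iteration $l=c^i_i$ of (4) for every pipeline in $\mathcal P$, and increase $c^i_i$ by one.
2. With $c=c^i_i$, let $J=[\hat x_i(c)-R\delta(c),\ \hat x_i(c)+R\delta(c)]$.
3. Set $x^i_i\leftarrow\Pi_J[G_i(x^i)]$.
4. Send $x^i_i$, $c$, and all values $w_{s,i}(c)$ and (if $c\ge1$) $w_{s,i}(c-1)$ to each $j\in\mathcal V^i$.

When a message from agent $j$ arrives, agent $i$ overwrites $x^i_j$, $c^i_j$, and its copies of agent $j$'s values of $w$.

The result of step 3 lies between $G_i(x^i)$ and $\hat x_i(c)$, so it belongs to $\mathcal X_i$.

**Remark 1.** With $\mathcal P_0$, a computation evaluates at most two partial derivatives, as in [2], and a message holds three real numbers and a counter. With $\mathcal P_\star$, the numbers of partial derivatives and of reals are both $O(\log n\log\log n)$. If the accuracy is prescribed, then the proof of Theorem 3 uses only one pipeline, and both numbers are $O(\log n)$.

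## IV. CONVERGENCE RATE

This section solves Problem 2. We use the operation cycles of [2]. Let $k_0=0$. Let $k_{t+1}$ be the first time by which every agent has completed a computation begun at or after $k_t$, and each of its neighbors has received the result of such a computation. Then $\mathrm{ops}(k)=\max\{t:k_t\le k\}$.

**Assumption 4.** *Every agent computes infinitely often, and every link delivers infinitely many messages in each direction.*

This assumption gives $\mathrm{ops}(k)\to\infty$. The bounds in this section and the next hold with or without it.

For the analysis, we assign a *depth* to each agent's state and to each stored copy. Initial data have depth $0$. A computation produces a state whose depth is one more than the least depth among the agent's previous state and its stored copies. A copy has the depth of the state from which it was taken.

**Lemma 3.** *Every execution of Algorithm 1 has the following properties.*

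1. *Step 1 is well defined and produces exactly the entries of the synchronous iterates (4).*
2. *A state or copy of depth $t$ carries a counter of at least $t-1$.*
3. *Every state and copy stored at time $k$ has depth at least $\mathrm{ops}(k)$.*

*Proof.* 1) A neighbor $j$ of $i$ raises its counter to $c+1$ only after learning that $c^i_i\ge c$. Hence $c^i_j\le c^j_j\le c^i_i+1$ at all times. When the test in step 1 succeeds, we therefore have $c^i_j\in\{c^i_i,c^i_i+1\}$. In both cases the stored message contains $w_{s,j}(c^i_i)$. Induction on time gives the claim.

2) This holds for initial data. Suppose that the inputs to a computation have least depth $t$, so that their counters are at least $t-1$ by induction. Either $c^i_i\ge t$ already, or $c^i_i=t-1$ and the test succeeds. The new state has depth $t+1$ and a counter of at least $t$.

3) Suppose that everything stored from time $k_t$ onward has depth at least $t$, which is true for $t=0$. Since deliveries are in order, everything stored from time $k_{t+1}$ onward results from a computation begun at or after $k_t$. It thus has depth at least $t+1$. □

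We can now state the main convergence result.

**Theorem 2.** *Let Assumptions 1–3 hold, and run Algorithm 1 with any $\mathcal P$ and any $R\ge0$. Every stored value $\xi$ of $x_i$ that has depth at least $t\ge1$ satisfies*

$$|\xi-x^\star_i|\le\big(E(0)+R\big)\,\delta(t-1).\tag{7}$$

*If $R\ge E(0)$, then every stored value $\xi$ of $x_i$ that has depth at least $t\ge0$ also satisfies*

$$|\xi-x^\star_i|\le(1-1/\kappa)^t\,E(0).\tag{8}$$

*The same bounds hold for $E(k)$ with $t=\mathrm{ops}(k)$. In particular, if $\mathcal P\supseteq\mathcal P_0$ and $\mathrm{ops}(k)\ge1$, then*

$$E(k)\le12\sqrt n\,\big(E(0)+R\big)\Big(1+\frac1{\sqrt\kappa}\Big)^{-\mathrm{ops}(k)/2}.\tag{9}$$

*Proof.* By Lemma 3, a value of depth at least $t\ge1$ was produced in step 3 with a counter $c\ge t-1$. It is within $R\delta(c)$ of $\hat x_i(c)$, which is within $E(0)\delta(c)$ of $x^\star_i$ by (6). Since $\delta$ is nonincreasing, (7) follows.

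If $R\ge E(0)$, then (6) shows that $x^\star_i\in J$ in every computation. Projection onto $J$ therefore does not increase the distance to $x^\star_i$. Fill the entries of $x^i$ that agent $i$ does not store with those of $x^\star$, which does not affect $G_i(x^i)$. By Lemma 1, the new value $\xi$ satisfies

$$|\xi-x^\star_i|\le|G_i(x^i)-G_i(x^\star)|\le\sum_jQ_{ij}|x^i_j-x^\star_j|.\tag{10}$$

The row sums of $Q$ are at most $\beta$, so induction on time gives (8).

Part 3 of Lemma 3 transfers both bounds to $E(k)$. Finally, (9) follows from $\delta(l)\le8\sqrt n(1+\kappa^{-1/2})^{-l/2}$ and $8\sqrt2<12$. □

The choice $R=0$ makes (7) and (9) proportional to $E(0)$ without any knowledge of it. The choice $R\ge E(0)$ gives all three bounds at once. It also gives the following guarantees, which hold even if the network as a whole never completes a cycle.

**Corollary 1.** *Let Assumptions 1–3 hold and let $R\ge E(0)$. Suppose that a set $S\subseteq\mathcal V$ has completed $t$ cycles by time $k$, counting only the agents in $S$ and the links between them. Let $i\in S$.*

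1. *If $S$ contains all agents within distance $t$ of $i$, then $x^i_i(k)$ has depth at least $t$.*
2. *If $\sum_{j'\notin S}|H_{jj'}(x)|\le\eta$ for all $j\in S$ and $x\in\mathcal X$, then $|x^i_i(k)-x^\star_i|\le(\beta^t+\eta/\mu)E(0)$.*

*Proof.* 1) We claim that after $r\le t$ cycles of $S$, the states of the agents within distance $t-r$ of $i$, and the copies of those states stored in $S$, have depth at least $r$. This follows by the induction in part 3 of Lemma 3, because an agent within distance $t-r-1$ has all of its neighbors within distance $t-r$.

2) By (8), all errors are at most $E(0)$ at all times. Suppose that, after $r$ cycles of $S$, the values of $x_j$, $j\in S$, stored in $S$ have errors at most $a_r$. By (10) and the formula for $Q$, the same holds after $r+1$ cycles with $a_{r+1}=\beta a_r+\eta E(0)/L$. Starting from $a_0=E(0)$ gives the claim. □

## V. OPERATION COMPLEXITY

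This section proves the upper bound in Problem 3. For $0<\epsilon\le R/e$, let $\Lambda=\ln(R/\epsilon)\ge1$ and let $T$ be as in (1).

**Theorem 3.** *Let Assumptions 1–3 hold, and run Algorithm 1 with $\mathcal P_\star$ and $R\ge E(0)$. For every $\epsilon\in(0,R/e]$, each stored value of $x_i$ with depth at least $28T$ is within $\epsilon$ of $x^\star_i$. In particular, $E(k)\le\epsilon$ whenever*

$$\mathrm{ops}(k)\ge28\min\Big\{\kappa\ln\frac R\epsilon,\ \sqrt{\kappa\,\ln\frac R\epsilon\,\ln\frac{nR}\epsilon}\Big\}.$$

*Proof.* By (8), depth $\kappa\Lambda$ suffices. Let $b=\log_2(4R/\epsilon)\ge\Lambda$. We show that any depth $t$ with

$$t-1\ge2\sqrt{\kappa b(b+16M)}\tag{11}$$

suffices as well. By (7), it is enough to have $\delta(l)\le2^{1-b}$ at $l=t-1$. We use $4\sqrt n\le2^M$, and $1+a\ge2^a$ for $a\in[0,1]$.

Suppose first that $b\ge M$. The pipeline $(1,0)$ gives $\delta(l)\le2^{1+M-l/(2\sqrt\kappa)}$, which is at most $2^{1-b}$ once $l\ge2\sqrt\kappa(b+M)$. Since $(b+M)^2\le b(b+3M)$, this follows from (11).

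Suppose next that $b<M$. Choose $j\in\mathbb N$ with $2^j\le M/b<2^{j+1}$, and consider the pipeline $(M,2^j\mu)\in\mathcal P_\star$. It has $\nu=(1+2^{j-1})\mu$.

If $\nu>L$, then $\kappa<1+M/(2b)$, so $\kappa b<2M$. Hence $\kappa\Lambda\le\kappa b\le\sqrt{2\kappa bM}\le t$, and (8) gives the conclusion.

If $\nu\le L$, then $\theta^2=\nu/L\ge(4b+M)/(4\kappa b)$, and (5) gives

$$\delta(l)\le2^{-M/2^j}+2^{2M-\theta l/2}.$$

The first term is at most $2^{-b}$. The second is at most $2^{-b}$ once $l\ge2(2M+b)/\theta$. Since $(2M+b)^2\le4M(4b+M)$, this threshold is at most $8\sqrt{\kappa bM}$, so (11) again suffices.

Finally, $\Lambda\ge1$ gives $b\le3.5\Lambda$, and $16M\le8\log_2n+48$ gives $b+16M\le52(\Lambda+\ln n)$. The right-hand side of (11) is therefore at most $27\sqrt{\kappa\Lambda(\Lambda+\ln n)}$. This square root is at least $1$, which completes the proof. □

A cycle requires from agent $i$ only one computation and $|\mathcal V^i|$ delivered messages. In the accounting of [2, Theorem 3], the counts of order $\kappa\Lambda$ and $\kappa\Lambda|\mathcal V^i|$ thus become $O(T)$ and $O(T|\mathcal V^i|)$.

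**Remark 2.** For a prescribed accuracy, the counters serve only to save work. Agent $i$ could instead store and send its entries of the iterates $0,\dots,l$ of one pipeline, and recompute all of them from its current copies at every computation. This is a single fixed update map with no counter and no test. By induction, a state of depth $t\ge1$ holds the exact iterates up to index $\min\{t-1,l\}$, so $v_m(l)$ is exact after $l+1$ cycles. The price is a factor of order $l$ in work and message length.

## VI. OPTIMALITY

This section completes the solution of Problem 3. We allow any algorithm in which agent $i$ initially knows $\mathcal G$, $\mathcal X$, $\mu$, $L$, $R$, its own stored values, and the function $\nabla_if$. Computations, messages to neighbors, and randomization are unrestricted. Algorithm 1 belongs to this class.

Let $\xi_i$ be the estimate of $x^\star_i$ that agent $i$ forms from what it knows when $t$ cycles are complete. For fixed $n$, $\mu$, $L$, and $R>0$, define

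$$\mathrm{err}(t)=\inf\ \sup\ \mathbb E|\xi_i-x^\star_i|/R.$$

The infimum is over algorithms. The supremum is over agents, graphs, problems, initial values with $E(0)\le R$, and schedules, subject to Assumptions 1–4. The function $\mathrm{err}$ is nonincreasing.

For $\kappa>1$ and $q\ge1$, let $\rho(q)$ be the unique root in $(0,1)$ of

$$\beta\,(\rho+q/\rho)=1+q.\tag{12}$$

With $q=e^{2h}$ and $\rho=e^{-\phi}$, this equation reads $\beta\cosh(h+\phi)=\cosh h$, or

$$\int_h^{h+\phi}\tanh y\,dy=\ln(1/\beta).\tag{13}$$

In particular, $\rho(q)$ increases with $q$.

**Theorem 4.** *Let $\kappa>1$, $t\ge1$, and $n\ge(t+1)(t+2)$. Then*

$$\rho(q_-)^{t+1}\le\mathrm{err}(t)\le\rho(q_+)^t,$$

*where $q_-=\big(\frac n{(t+1)(t+2)}\big)^{1/t}$ and $q_+=(8t^2n)^{1/t}$. The lower bound already holds for quadratic objectives and a synchronous schedule.*

*Proof.* See Appendix B. □

**Corollary 2.** *Let $\Lambda\ge1$, and let $t^\star$ be the least $t\ge1$ with $\mathrm{err}(t)\le e^{-\Lambda}$.*

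1. *If $\kappa\ge2$ and $n\ge T^3$, then $t^\star\ge T/16$.*
2. *If $\kappa\to\infty$ while $\ln n=o(\kappa\Lambda)$ and $\ln(\kappa\Lambda)=o(\ln n)$, then*
$$t^\star=(1+o(1))\sqrt{\tfrac12\,\kappa\Lambda(\Lambda+\ln n)}.$$

*Proof.* See Appendix C. □

Part 1 shows that Theorem 3 is optimal up to an absolute constant. Some lower bound on $n$ is necessary, since unrestricted agents can exchange all problem data in $n$ cycles. The constant in part 2 is attained by exchanging problem data, and we do not claim it for Algorithm 1.

**Remark 3.** The lower bound uses only the fact that no information reaches a certain agent from distance $t+1$. It therefore also holds when the agents at that distance are jammed forever and all others run for unlimited time. By Corollary 1 and Theorem 3, Algorithm 1 needs a working neighborhood of radius $\lceil28T\rceil$ around an agent. Under the conditions of part 1, this radius is also optimal up to a constant.

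## VII. CONCLUSION

We have shown that diagonally dominant convex problems on large networks take $\Theta(\min\{\kappa\Lambda,\sqrt{\kappa\Lambda(\Lambda+\ln n)}\})$ operation cycles under total asynchrony. A pipelined NAG method attains this order and retains the contraction guarantee of asynchronous gradient descent. Our optimality statement concerns cycles, and each computation of the optimal method evaluates polylogarithmically many partial derivatives. We do not know whether a constant number suffices for general objectives. The results here are theoretical, and a numerical study remains to be done.

## APPENDIX

### A. Proof of Theorem 1

We weight the stages geometrically, which makes the coupling between them strongly monotone. The usual energy argument for NAG [17] then applies to the whole pipeline. Acceleration for the sum of a gradient and a monotone operator was studied in [20].

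Write $\mathbf a=(a_1,\dots,a_m)$ for a stack of vectors in $\mathbb R^n$. Use the inner product $\langle\mathbf a,\mathbf a'\rangle=\sum_{s=1}^m4^{m-s}a_s^Ta'_s$ and its norm $\|\cdot\|$. Let $\mathbf p=(p_1,\dots,p_m)$ be given by (3). Let $g(x)=f(x)-\frac\mu2\|x\|_2^2$, and define

$$B(\mathbf a)=\sum_{s=1}^m4^{m-s}\big[g(a_s)-g(p_s)-\nabla g(p_s)^T(a_s-p_s)\big].$$

On $\mathcal X$ we have $0\preceq\nabla^2g\preceq2LI$. Hence $B$ is convex and nonnegative on $\mathcal X^m$, and $B(\mathbf p)=0$. Its gradient for this inner product has blocks $\nabla g(a_s)-\nabla g(p_s)$ and is $2L$-Lipschitz on $\mathcal X^m$.

Fix $l$, omit it from the iterates, and mark iterates at $l+1$ with a superscript $+$. Let $d_s=v_s^+-p_s$, so that $d_0=0$. The variational characterization of the projection in (4) and the optimality of $p_s$ give

$$\big[\nabla g(w_s)+2L\theta_l(v_s^+-v_s)+\mu v_s^++\sigma(v_s^+-v_{s-1}^+)\big]^Td_s\le0,$$

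$$\big[\nabla g(p_s)+\mu p_s+\sigma(p_s-p_{s-1})\big]^Td_s\ge0.$$

Subtracting, we find

$$\big[\nabla g(w_s)-\nabla g(p_s)\big]^Td_s\le2L\theta_l(v_s-v_s^+)^Td_s-(\mu+\sigma)\|d_s\|_2^2+\sigma d_{s-1}^Td_s.$$

From $d_{s-1}^Td_s\le\|d_{s-1}\|_2^2+\frac14\|d_s\|_2^2$ and $d_0=0$, we get $\sum_s4^{m-s}d_{s-1}^Td_s\le\frac12\|\mathbf d\|^2$. Summing the previous display with the weights $4^{m-s}$ therefore yields

$$\langle\nabla B(\mathbf w),\mathbf d\rangle\le L\theta_l\big(\|\mathbf v-\mathbf p\|^2-\|\mathbf d\|^2-\|\mathbf v^+-\mathbf v\|^2\big)-\nu\|\mathbf d\|^2.\tag{14}$$

Next, $\mathbf y^+-\mathbf w=\theta_l(\mathbf v^+-\mathbf v)$ and $\mathbf y^+=(1-\theta_l)\mathbf y+\theta_l\mathbf p+\theta_l\mathbf d$. Smoothness and convexity of $B$ give

$$\begin{aligned}B(\mathbf y^+)&\le B(\mathbf w)+\langle\nabla B(\mathbf w),\mathbf y^+-\mathbf w\rangle+L\theta_l^2\|\mathbf v^+-\mathbf v\|^2\\&\le(1-\theta_l)B(\mathbf y)+\theta_l\langle\nabla B(\mathbf w),\mathbf d\rangle+L\theta_l^2\|\mathbf v^+-\mathbf v\|^2.\end{aligned}$$

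Inserting (14) and dividing by $L\theta_l^2$, we reach

$$\frac{B(\mathbf y(l+1))}{L\theta_l^2}+\Big(1+\frac\nu{L\theta_l}\Big)\|\mathbf v(l+1)-\mathbf p\|^2\le U_l,\tag{15}$$

where

$$U_l=\frac{1-\theta_l}{L\theta_l^2}B(\mathbf y(l))+\|\mathbf v(l)-\mathbf p\|^2.$$

We always have $(1-\theta_{l+1})/\theta_{l+1}^2\le1/\theta_l^2$. This is immediate if $\theta_l=\theta$, since then $\theta_{l+1}=\theta$. Otherwise $\theta_l=2/(l+2)$ and $\theta_{l+1}\ge2/(l+3)$, so the left-hand side is at most $(l+1)(l+3)/4\le(l+2)^2/4$. Thus (15) gives $U_{l+1}\le U_l$.

For $l\ge l_0:=\lceil2/\theta\rceil-2$ we have $\theta_l=\theta$. Since $1-\theta\le1/(1+\theta)$ and $\nu/(L\theta)\ge\theta$, (15) then gives $U_{l+1}\le U_l/(1+\theta)$. Because $(1+\theta)^{l_0}\le e^2$, we obtain $U_l\le e^2(1+\theta)^{-l}U_0$ for all $l$.

Lemma 2 gives $\|p_0-p_s\|_2\le2\sqrt n\|p_0-x^\star\|_\infty$. Since $\theta_0=1$, it follows that

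$$U_0=\|\mathbf v(0)-\mathbf p\|^2\le\frac{4^{m+1}n}3\|p_0-x^\star\|_\infty^2.$$

The last stage has weight $1$, and $2e/\sqrt3<4$. Therefore

$$\|v_m(l)-p_m\|_\infty\le\sqrt{U_l}\le2^{m+2}\sqrt n\,(1+\theta)^{-l/2}\|p_0-x^\star\|_\infty.$$

Adding the bound on $\|p_m-x^\star\|_\infty$ from Lemma 2 proves the theorem. □

### B. Proof of Theorem 4

*Lower bound.* Let $q=q_-\ge1$ and $\rho=\rho(q)$. Define $a_0=1$ and $a_r=\lceil qa_{r-1}\rceil$ for $1\le r\le t$, and set $a_{-1}=a_{t+1}=0$. By induction, $a_r\le(r+1)q^r$.

Form layers $V_0,\dots,V_{t+1}$ of agents, with sizes $n_r=a_{r-1}+a_r$. They contain $2\sum_{r=0}^ta_r\le(t+1)(t+2)q^t=n$ agents, and any remaining agents are left isolated. The layer $V_0$ consists of one agent, denoted $o$. Join every agent in $V_r$ to every agent in $V_{r+1}$, and set

$$P_{ij}=P_{ji}=\frac{a_r}{n_rn_{r+1}}\qquad(i\in V_r,\ j\in V_{r+1}),$$

with all other entries zero. The row of an agent in $V_r$ sums to $(a_{r-1}+a_r)/n_r=1$.

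On $\mathcal X=[-R,R]^n$, with all initial values equal to $0$, consider

$$f_\pm(x)=\frac L2x^T(I-\beta P)x\mp2LR\sum_{j\in V_{t+1}}x_j.$$

Both functions satisfy Assumptions 1–3, and $E(0)\le R$. If $x^\star$ minimizes $f_+$, then $-x^\star$ minimizes $f_-$.

For $f_+$ we have $G_i(x)=R$ for $i\in V_{t+1}$, and $G_i(x)=\beta(Px)_i$ for all other $i$. Thus $G$ is an order-preserving contraction on $\mathcal X$. Let $u_i=R\rho^{t+1-r}$ for $i\in V_r$, and let $u_i=0$ for isolated agents. For $i\in V_r$ with $r\le t$, the inequality $a_r\ge qa_{r-1}$ and (12) give

$$\frac{G_i(u)}{u_i}=\beta\,\frac{a_{r-1}\rho+a_r/\rho}{a_{r-1}+a_r}\ge\beta\,\frac{\rho+q/\rho}{1+q}=1.$$

For all other agents $G_i(u)=u_i$. Hence $u\le G(u)\le G(G(u))\le\cdots$, and this sequence converges to $x^\star$. In particular, $x^\star_o\ge R\rho^{t+1}$.

Use the schedule in which each cycle consists of one simultaneous computation followed by one simultaneous delivery. After $t$ cycles, the information held by $o$ depends only on the initial knowledge and random choices of the agents in $V_0\cup\dots\cup V_t$. Their initial knowledge is the same for $f_+$ and $f_-$, so $\xi_o$ has the same distribution in both cases. Since $|\xi_o-x^\star_o|+|\xi_o+x^\star_o|\ge2x^\star_o$, the expected error is at least $R\rho^{t+1}$ for one of the two functions.

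*Upper bound.* We use the following case of Virág's result [13, Proposition 3, with the parameter from Theorem 1(a)].

> Let a finite Markov chain with a symmetric transition matrix start at $o$. Let $\tau$ be the hitting time of a nonempty set $Z$ that cannot be reached in fewer than $t+1$ steps. If $q>1$ solves $(q-1)^2q^{t-2}=2|Z|$, then $\mathbb E\beta^\tau\le\beta\rho(q)^t$ for every $\beta\in(0,1)$, where $\rho(q)$ is defined by (12).

Here $\rho(q)$ is the generating function, evaluated at $\beta$, of the time that a walk on the integers with odds $q:1$ to the right takes to move from $0$ to $1$; see [13, (25)].

Let every agent forward everything it knows. After $t$ cycles, an agent $o$ has the initial knowledge of all agents in the ball $S$ of radius $t$ around it. It fixes each variable at distance $t+1$ at an initial value stored by an agent in $S$. It then solves $\bar x_j=G_j(\bar x)$ for $j\in S$, which has a unique solution by Lemma 1, and outputs $\bar x_o$. More distant entries do not enter these equations, and for the analysis we set them equal to those of $x^\star$.

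Let $u_j=|\bar x_j-x^\star_j|$. Then $u_j\le R$ outside $S$, and Lemma 1 gives $u_j\le(Qu)_j$ for $j\in S$. Increase the diagonal of $Q$ until every row sums to $\beta$. The result is $\beta P$, where $P$ is a symmetric transition matrix whose chain either stays in place or moves along an edge of $\mathcal G$.

Iterating the inequality $u_j\le\beta(Pu)_j$ gives $u_o\le R\,\mathbb E\beta^\tau$, where $\tau$ is the hitting time of $Z=\mathcal V\setminus S$ and $\beta^\infty=0$. If $Z$ is empty or unreachable, then $u_o=0$. Otherwise the quoted result gives $u_o\le R\rho(q)^t$, where $(1-1/q)^2q^t=2|Z|\le2n$.

The function $(1-1/q)^2q^t$ increases for $q>1$. Since $q_+\ge e^{1/t}$, we have $1-1/q_+\ge1/(2t)$, so its value at $q_+$ is at least $2n$. Hence $q\le q_+$ and $u_o\le R\rho(q_+)^t$. □

### C. Proof of Corollary 2

1) Suppose that $t=t^\star<T/16$, and let $N=t+1\le2t<T/8$. Then $(t+1)(t+2)\le2N^2\le T^2\le n^{2/3}$, so Theorem 4 applies. Write $q_-=e^{2h}$ and $\rho(q_-)=e^{-\phi}$. We have $2h\ge(\ln n)/(3N)$, and the lower bound in Theorem 4 gives $\phi\ge\Lambda/N$.

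Using (13), the inequality $\tanh y\ge y/(1+y)$ for $y\ge0$, and $\ln(1/\beta)\le2/\kappa$, we find

$$\frac2\kappa\ge\frac{\phi(2h+\phi)}{2(1+2h+\phi)}\ge\frac\phi4\min\{1,2h+\phi\}\ge\frac\Lambda{4N}\min\Big\{1,\frac{\Lambda+\ln n}{3N}\Big\}.$$

Thus $N\ge\kappa\Lambda/8$ or $N^2\ge\kappa\Lambda(\Lambda+\ln n)/24$. Each alternative contradicts $N<T/8$.

2) Under the stated conditions, $T=\sqrt{\kappa\Lambda(\Lambda+\ln n)}$ eventually. Moreover, $T\to\infty$, $\ln T=o(\ln n)$, and $(\Lambda+\ln n)/T\to0$.

Fix $c>0$ and let $t=\lceil cT\rceil$. Theorem 4 eventually applies, and $h=\frac12\ln q_\pm$ satisfies $2h\sim(\ln n)/t$ for either sign. Let $\phi_0$ be $\Lambda/t$ or $\Lambda/(t+1)$. Then $h+\phi_0\to0$, so

$$\int_h^{h+\phi_0}\tanh y\,dy\sim\frac{\phi_0(2h+\phi_0)}2\sim\frac1{2c^2\kappa},\qquad\text{while}\qquad\ln\frac1\beta\sim\frac1\kappa.$$

If $c>1/\sqrt2$, then (13) eventually gives $-\ln\rho(q_+)>\Lambda/t$, so $\mathrm{err}(t)<e^{-\Lambda}$. If $c<1/\sqrt2$, then it eventually gives $-\ln\rho(q_-)<\Lambda/(t+1)$, so $\mathrm{err}(t)>e^{-\Lambda}$. Since $\mathrm{err}$ is nonincreasing, $t^\star\sim T/\sqrt2$. □
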